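\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KM}{\mathsf T}
\newcommand{\mom}{\mathsf m_2}
\newcommand{\Cmu}{\mathsf C_\mu}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\deq}{\coloneqq}
\newcommand{\mmid}{\,\Vert\,}
\DeclareMathOperator{\FI}{\mathsf{FI}}
\DeclareMathOperator{\id}{id}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Near-Lipschitz stability of the Kim--Milman flow map\\ via a change of measure}
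\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chewi, Eichinger, and Pooladian showed that, at a regular target measure, the Kim--Milman flow map is Lipschitz in the target for the $2$-Wasserstein distance, up to a logarithm. We give an elementary, self-contained proof of their theorem, with a better constant. The central Fisher information estimate follows from one application of Jensen's inequality at a fixed time, and the second target never needs to be regularized.
\end{abstract}

\section{Introduction}

Write $\gamma$ for the standard Gaussian measure on $\R^d$. The Ornstein--Uhlenbeck (OU) process carries any probability measure $\mu$ to $\gamma$. By following the velocity field of this evolution backwards, \citet{KM} obtained a map $\KM^\mu$ that pushes $\gamma$ forward to $\mu$, and used it to extend the contraction theorem of \citet{Caf}. This map is now known to be Lipschitz for many targets; see, e.g., \citet{MS,BP}.

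This note concerns the dependence of $\KM^\mu$ on $\mu$. We give a short proof of the following result, which is the main theorem of \citet{CEP} with their factor $e^{3\Cmu}$ lowered to $e^{\Cmu}$.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Let $\mu$ and $\nu$ have second moments at most $M^2$, and let $\mu$ obey the regularity condition~\eqref{theta} below, with constant $\Cmu$. Then, up to a universal constant,
\[
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\lesssim e^{\Cmu}\,W_2(\mu,\nu)\log\Bigl(2+\frac{M+\sqrt d}{W_2(\mu,\nu)}\Bigr)\,.
\]
\end{theorem}

The difficulty is to bound the relative Fisher information between the OU marginals $q_t^\nu$ and $q_t^\mu$ in terms of $W_2(\mu,\nu)$. The original proof, which is the only one we know of, imports three results for this purpose: the log-Harnack inequality, de Bruijn's identity, and a dissipation inequality for the relative Fisher information. We use none of them. Instead, we write down one random variable with mean one and take its logarithm. This gives
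\[
\sqrt{\FI(q_t^\nu\mmid q_t^\mu)}\le\Bigl(\frac{1}{e^t-1}+\frac{\theta_t}{2}\Bigr)\,W_2(\mu,\nu)\,,
\]
where $\theta_t$ bounds the Hessian of $\log(q_t^\mu/\gamma)$ from above at the single time $t$; see Lemma~\ref{lem:key}. We then compare the two flows and stop early, as in the original proof. The term $\theta_t/2$ is absorbed by the integrating factor that this comparison already requires, which explains the better constant.

We also construct the flow directly for every target with finite second moment; see Lemma~\ref{lem:flow}. The argument therefore applies to $\nu$ itself, with no passage through regular approximations.

\section{Notation, preliminaries, and related work}

Let $\cP_2(\R^d)$ be the set of probability measures $\rho$ with $\mom(\rho)\deq(\int\|x\|^2\dd\rho)^{1/2}<\infty$. It carries the metric $W_2(\mu,\nu)\deq\min\|X-X'\|_{L^2}$, the minimum being over couplings of $X\sim\mu$ and $X'\sim\nu$. We use the same symbol for a measure and its density. For smooth positive densities $p$ and $q$, the relative Fisher information is
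\[
\FI(p\mmid q)\deq\|\nabla\log p-\nabla\log q\|_{L^2(p)}^2\,.
\]

\subsection{Construction of the map}

Fix $\rho\in\cP_2(\R^d)$ and independent $X\sim\rho$, $Z\sim\gamma$. The OU marginal $q_t^\rho$ is the law of
\[
X_t\deq u_tX+\sigma_tZ\,,\qquad u_t\deq e^{-t}\,,\quad\sigma_t\deq\sqrt{1-e^{-2t}}\,.
\]
For $t>0$, let $\varphi_t$ be the density of $\cN(0,\sigma_t^2I)$. Then $q_t^\rho(y)=\E\,\varphi_t(y-u_tX)$ is positive and smooth in $(t,y)$, and it solves the Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_tq_t^\rho=\nabla\cdot(q_t^\rho\,v_t^\rho)\,,\qquad v_t^\rho\deq\id+\nabla\log q_t^\rho\,.
\end{equation}
Differentiating the density gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
\nabla\log q_t^\rho(X_t)=-\sigma_t^{-1}\,\E[Z\mid X_t]\,,
\end{equation}
as well as a linear growth bound \citep[cf.][]{PW}:
\begin{equation}\label{eq:growth}
\sigma_t^2\,\|\nabla\log q_t^\rho(y)\|
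\le\frac{\E[\|y-u_tX\|\,\varphi_t(y-u_tX)]}{\E\,\varphi_t(y-u_tX)}
\le\E\|y-u_tX\|\le\|y\|+\mom(\rho)\,.
\end{equation}
The middle inequality holds because $\varphi_t(y-u_tX)$ is a decreasing function of $\|y-u_tX\|$, so that the two have non-positive covariance.

By~\eqref{eq:growth}, solutions of the ODE
\begin{equation}\label{eq:ode}
\dot y_t=-v_t^\rho(y_t)
\end{equation}
exist on all of $(0,\infty)$. Let $\Phi^\rho_{t,T}$ be the diffeomorphism $y_T\mapsto y_t$. The next lemma follows from textbook ODE theory, and we prove it in Appendix~\ref{app:flow}.

\begin{lemma}[Existence]\label{lem:flow}
Let $\rho\in\cP_2(\R^d)$.
\begin{enumerate}
\item[(i)] For $t>0$, the pointwise limit $\KM_t^\rho\deq\lim_{T\to\infty}\Phi^\rho_{t,T}$ exists, and $(\KM_t^\rho)_\sharp\gamma=q_t^\rho$. For each $z$, the curve $t\mapsto\KM_t^\rho(z)$ solves~\eqref{eq:ode} and tends to $z$ as $t\to\infty$.
\item[(ii)] If $W_2(\rho_n,\rho)\to0$, then $\KM_t^{\rho_n}\to\KM_t^\rho$ in $L^2(\gamma)$ for every $t>0$.
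\end{enumerate}
\end{lemma}

To reach time zero, we bound the speed of the flow. Since $\dot u_t=-u_t$ and $\dot\sigma_t=\sigma_t^{-1}-\sigma_t$, formula~\eqref{eq:tweedie} reads $v_t^\rho(X_t)=-\E[\dot u_tX+\dot\sigma_tZ\mid X_t]$. Hence
\[
\|\partial_t\KM_t^\rho\|_{L^2(\gamma)}=\|v_t^\rho(X_t)\|_{L^2}\le-\dot u_t\,\mom(\rho)+\dot\sigma_t\sqrt d\,,
\]
and Minkowski's inequality gives, for $0<s\le t<\infty$,
\begin{equation}\label{eq:length}
\|\KM_s^\rho-\KM_t^\rho\|_{L^2(\gamma)}\le(u_s-u_t)\,\mom(\rho)+(\sigma_t-\sigma_s)\sqrt d\,.
\end{equation}
Thus $\KM_s^\rho$ is Cauchy in $L^2(\gamma)$ as $s\searrow0$. Its limit is the \emph{Kim--Milman map} $\KM^\rho=\KM_0^\rho$, which pushes $\gamma$ forward to $\rho$. The bound~\eqref{eq:length} extends to $s=0$ and, by Fatou's lemma, to $t=\infty$ with $\KM_\infty^\rho\deq\id$.

For an irregular target, \citet[Lemma 2.3]{CEP} define the flow at time $t>0$ as an $L^2(\gamma)$ limit along regular approximations of the target, and then let $t\searrow0$. Part~(ii) shows that their map is the one defined above. It has no other role in this note.

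\subsection{The regularity assumption}

We assume that there are a locally integrable function $\theta:(0,\infty)\to\R$, of arbitrary sign, and a constant $\Cmu\ge0$ such that
\begin{equation}\label{theta}\tag{$\Theta$}
I+\nabla^2\log q_t^\mu\preceq\theta_tI\quad\text{on }\R^d
\qquad\text{and}\qquad
\int_s^t\theta_r\dd r\le\Cmu\,,\qquad 0<s\le t<\infty\,.
\end{equation}
This collects the hypotheses placed on $\mu$ in \citet[Theorem 3.5]{CEP}. The measure $\nu$ is only required to lie in $\cP_2(\R^d)$.

\subsection{Related work}\label{sec:related}

\paragraph{Stability of Kim--Milman maps.}
\citet{CPZ} proved stability in relative Fisher information. The comparison of flows in Proposition~\ref{prop:start} is theirs, in the infinite-horizon form of \citet{CEP}. From the latter paper we also take the estimate~\eqref{eq:length} and the early stopping argument.

The proofs differ at the Fisher information bound. \citet[Lemma 3.6]{CEP} control the relative entropy at time $t/2$ by the log-Harnack inequality \citep{BGL}. De Bruijn's identity turns this into a bound on the integral of the Fisher information over $[t/2,t]$. They recover the value at time $t$ from the dissipation inequality of \citet{Wib} and a second Gr\"onwall argument, which costs a factor $e^{2\Cmu}$. Lemma~\ref{lem:key} replaces this whole chain.

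\paragraph{Stability of entropic transport maps.}
The closest antecedent of Lemma~\ref{lem:key} is \citet[Proposition 3.6]{DNP}, where two conditional means are compared through an optimal coupling of the targets. That argument rests on two facts. Tilting a conditional law amounts to shifting the conditioning variable, and covariance bounds for all tilts imply a transport--entropy inequality for means \citep{CE,BBD}. Our proof can be read as merging this mechanism and the Gaussian shift behind the log-Harnack inequality into one identity; see Remark~\ref{rem:meaning}. It does not invoke any of these results.

\paragraph{Existence of the flow.}
The time change $u=e^{-t}$ in Appendix~\ref{app:flow} turns~\eqref{eq:ode} into the F\"ollmer flow of \citet{Dai}, who proved well-posedness under additional assumptions on the target. Existence of the Kim--Milman map on all of $\cP_2(\R^d)$ was shown by \citet{CEP}.

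\section{Main results}

Throughout this section, $\mu,\nu\in\cP_2(\R^d)$, and we abbreviate
\[
W\deq W_2(\mu,\nu)\,,\qquad\Delta_t\deq\|\KM_t^\mu-\KM_t^\nu\|_{L^2(\gamma)}\,,\quad 0\le t\le\infty\,.
\]

\subsection{Starting point: comparing the two flows}

By~\eqref{eq:length}, the function $\Delta$ is locally Lipschitz on $(0,\infty)$ and tends to $\Delta_\infty=0$.

\begin{proposition}\label{prop:start}
If $\mu$ satisfies~\eqref{theta}, then for almost every $t>0$,
\begin{equation}\label{eq:start}
-\dot\Delta_t\le\theta_t\,\Delta_t+\sqrt{\FI(q_t^\nu\mmid q_t^\mu)}\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $D_t\deq\KM_t^\mu-\KM_t^\nu$. By~\eqref{eq:ode} and $\nabla v_t^\mu\preceq\theta_tI$, we have pointwise
\begin{align*}
-\tfrac12\,\partial_t\|D_t\|^2
&=\langle D_t,\,v_t^\mu\circ\KM_t^\mu-v_t^\mu\circ\KM_t^\nu\rangle+\langle D_t,\,(v_t^\mu-v_t^\nu)\circ\KM_t^\nu\rangle\\
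&\le\theta_t\,\|D_t\|^2+\|D_t\|\,\|(v_t^\mu-v_t^\nu)\circ\KM_t^\nu\|\,.
\end{align*}
Integrate against $\gamma$, noting that~\eqref{eq:growth} justifies Fubini's theorem on compact subintervals of $(0,\infty)$. By Cauchy--Schwarz and $(\KM_t^\nu)_\sharp\gamma=q_t^\nu$, we obtain~\eqref{eq:start} multiplied by $\Delta_t$. This settles the times with $\Delta_t>0$. At a point of differentiability with $\Delta_t=0$, we have $\dot\Delta_t=0$, so~\eqref{eq:start} holds there too.
\end{proof}

\subsection{Near-Lipschitz stability in \texorpdfstring{$2$}{2}-Wasserstein}

We can now state the precise result.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu,\nu\in\cP_2(\R^d)$ with $\mom(\mu),\mom(\nu)\le M$, and let $\mu$ satisfy~\eqref{theta}. For every positive $K\ge e^{\Cmu}\,W_2(\mu,\nu)$,
\[
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\le K\log\Bigl[e^2\max\Bigl\{1,\,\frac{4M^2+8d}{K^2}\Bigr\}\Bigr]\,.
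\]
\end{theorem}

For $\mu\ne\nu$, the choice $K=e^{3\Cmu}\,W_2(\mu,\nu)$ gives exactly \citet[Theorem 3.5]{CEP}. The right-hand side increases with $K$, so the choice $K=e^{\Cmu}\,W_2(\mu,\nu)$ is stronger. For example, an $\alpha$-strongly log-concave measure with $0<\alpha\le1$ satisfies~\eqref{theta} with $\theta_t=\frac{1-\alpha}{\alpha(e^{2t}-1)+1}$ and $\Cmu=\frac12\log(1/\alpha)$ \citep{MS,BP}. The prefactor then drops from $\alpha^{-3/2}$ to $\alpha^{-1/2}$. We do not address whether the logarithm can be removed.

\subsubsection{Proof via a change of measure}

The following lemma is the heart of the proof.

\begin{lemma}\label{lem:key}
Fix $t>0$, and suppose that $I+\nabla^2\log q_t^\mu\preceq\theta_tI$ on $\R^d$ for some $\theta_t\in\R$. Then
\[
\sqrt{\FI(q_t^\nu\mmid q_t^\mu)}\le\Bigl(\frac1{e^t-1}+\frac{\theta_t}2\Bigr)\,W\,.
\]
\end{lemma}

\begin{proof}
We may assume $W>0$. Write $q\deq q_t^\mu$, and drop the subscript from $u_t,\sigma_t,\varphi_t,\theta_t$. Take an optimal coupling $X\sim\mu$, $X'\sim\nu$ and an independent $Z\sim\gamma$, and set $Y\deq uX'+\sigma Z\sim q_t^\nu$. Let $h:\R^d\to\R^d$ be any Borel map with $\|h\|_{L^2(q_t^\nu)}=W$. Put $H\deq h(Y)$ and
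\[
\Lambda\deq\frac{q(Y)}{q(Y+H)}\cdot\frac{\varphi(Y+H-uX)}{\varphi(Y-uX')}\,.
\]
Given $(X,X')$, the vector $Y$ has density $\varphi(\cdot-uX')$. Since $q=\E\,\varphi(\cdot-uX)$, Tonelli's theorem yields
\begin{equation}\label{eq:mean_one}
\E\Lambda=\int\frac{q(y)}{q(y+h(y))}\;\E\,\varphi\bigl(y+h(y)-uX\bigr)\dd y=\int q(y)\dd y=1\,.
\end{equation}

Next, let $S\deq H+u\,(X'-X)$, so that $\|S\|_{L^2}\le(1+u)\,W$. The second factor of $\Lambda$ equals $\varphi(\sigma Z+S)/\varphi(\sigma Z)$. For the first factor, we use Taylor's formula and $\nabla^2\log q\preceq(\theta-1)\,I$. Together these give
\begin{equation}\label{eq:log}
\log\Lambda\ge-\langle\nabla\log q(Y),H\rangle-\frac{\theta-1}2\,\|H\|^2-\frac{\langle Z,S\rangle}\sigma-\frac{\|S\|^2}{2\sigma^2}\,.
\end{equation}
Every term on the right is integrable, the first one by~\eqref{eq:growth}. Since $Z$ is centered and independent of $(X,X')$, and $H$ is a function of $Y$, formula~\eqref{eq:tweedie} for $\nu$ gives
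\[
-\sigma^{-1}\,\E\langle Z,S\rangle=-\sigma^{-1}\,\E\langle Z,H\rangle=\E\langle\nabla\log q_t^\nu(Y),H\rangle\,.
\]
By~\eqref{eq:mean_one} and Jensen's inequality, $\E\log\Lambda\le0$. Taking expectations in~\eqref{eq:log}, we therefore obtain
\[
\int\Bigl\langle\nabla\log\frac{q_t^\nu}{q_t^\mu},\,h\Bigr\rangle\dd q_t^\nu
\le\Bigl(\frac{\theta-1}2+\frac{(1+u)^2}{2\,(1-u^2)}\Bigr)\,W^2
=\Bigl(\frac\theta2+\frac1{e^t-1}\Bigr)\,W^2\,.
\]
The supremum of the left-hand side over all admissible $h$ is $W\sqrt{\FI(q_t^\nu\mmid q_t^\mu)}$.
\end{proof}

It remains to integrate in time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $G_t\deq\Delta_t+W/2$. Proposition~\ref{prop:start} and Lemma~\ref{lem:key} give
\[
-\dot G_t\le\theta_t\,G_t+\frac W{e^t-1}\qquad\text{for almost every }t>0\,.
\]
Fix $0<\delta<T<\infty$. Multiply by the integrating factor $\exp(\int_\delta^t\theta_r\dd r)\le e^{\Cmu}$ and integrate over $[\delta,T]$ to get
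\[
G_\delta\le e^{\Cmu}\,\Bigl(G_T+W\int_\delta^T\frac{\mathrm dt}{e^t-1}\Bigr)\,.
\]
As $T\to\infty$, we have $G_T\to W/2$, and the integral tends to $\log(1/\zeta)$, where $\zeta\deq1-e^{-\delta}$. Hence
\[
\Delta_\delta\le G_\delta\le K\,\Bigl(\frac12+\log\frac1\zeta\Bigr)\,.
\]
This also holds for $\delta=\infty$ and $\zeta=1$, because $\Delta_\infty=0$.

On $[0,\delta]$, we apply~\eqref{eq:length} to each of the two flows. With $B^2\deq4M^2+8d$, the inequalities $\zeta\le\sqrt\zeta$ and $\sigma_\delta^2\le2\zeta$ give
\[
\Delta_0-\Delta_\delta\le2M\zeta+2\sigma_\delta\sqrt d\le\bigl(2M+\sqrt{8d}\bigr)\sqrt\zeta\le B\sqrt{2\zeta}\,.
\]
Choose $\delta\in(0,\infty]$ so that $\zeta=\min\{1,K^2/B^2\}$. Then
\[
\Delta_0\le K\,\Bigl(\frac12+\sqrt2+\log\max\Bigl\{1,\frac{B^2}{K^2}\Bigr\}\Bigr)\,,
\]
and the theorem follows because $\frac12+\sqrt2<2$.
\end{proof}

\begin{remark}\label{rem:meaning}
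The variable $\Lambda$ is a likelihood ratio. After reweighting by $\Lambda$, the observation $Y$ has law $q_t^\mu$ instead of $q_t^\nu$. Given $Y=y$, the signal $X$ then follows the posterior of $\mu$ at the shifted observation $y+h(y)$. Since $h$ enters only through this posterior, it needs no regularity, and no Jacobian appears in~\eqref{eq:mean_one}.
\end{remark}

\appendix

\section{Existence of the flow}\label{app:flow}

We use the standard theorem on existence, uniqueness, and continuous dependence \citep[Chapter II]{Har}, in the following form. Suppose that $b(p,u,y)$ and $\nabla_yb(p,u,y)$ are jointly continuous, where $p$ ranges over a metric space and $(u,y)$ over an open subset of $\R\times\R^d$. Then the problem $y'=b(p,u,y)$, $y(u_0)=z$, has a unique maximal solution. Moreover, $y(u)$ is a continuous function of $(u,u_0,z,p)$ on its domain, which is open.

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
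In the variable $u=e^{-t}$, equation~\eqref{eq:ode} becomes $y'=b(\rho,u,y)$, where
\[
b(\rho,u,y)\deq\frac1{1-u^2}\,\Bigl(\frac{\int x\,k(u,x,y)\,\rho(\mathrm dx)}{\int k(u,x,y)\,\rho(\mathrm dx)}-uy\Bigr)\,,\qquad
k(u,x,y)\deq e^{-\frac{\|y-ux\|^2}{2(1-u^2)}}\,.
\]
This formula makes sense for all $u\in(-1,1)$, so $t=\infty$ becomes the ordinary time $u=0$. The kernel $k$ is positive, and both $k$ and $\nabla_yk$ are continuous and bounded while $|u|$ stays away from $1$. A $W_2$-convergent sequence can be realized by random vectors converging in $L^2$. By dominated convergence, $b$ and $\nabla_yb$ are therefore jointly continuous on $\cP_2(\R^d)\times(-1,1)\times\R^d$, and the theorem above applies.

(i) The solution with $y(0)=z$ exists for small $u>0$. It continues to all $u<1$, because solutions of~\eqref{eq:ode} are global. Define $\KM_t^\rho(z)\deq y(e^{-t})$. This curve solves~\eqref{eq:ode} and tends to $z$ as $t\to\infty$. Continuity in the initial time and position gives
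\begin{equation}\label{eq:horizon}
\Phi^\rho_{t,T}(z_T)\to\KM_t^\rho(z)\qquad\text{whenever }T\to\infty\text{ and }z_T\to z\,.
\end{equation}
By~\eqref{eq:fp} and Liouville's formula, $q_t^\rho(\Phi^\rho_{t,T}(z))\det\nabla\Phi^\rho_{t,T}(z)$ is constant in $t$. Thus $\Phi^\rho_{t,T}(X_T)\sim q_t^\rho$ for every $T$. Since $X_T\to Z$ almost surely, \eqref{eq:horizon} yields $\KM_t^\rho(Z)\sim q_t^\rho$.

(ii) Continuity in the parameter gives $\KM_t^{\rho_n}\to\KM_t^\rho$ pointwise. The norms converge as well, since $\|\KM_t^{\rho_n}\|_{L^2(\gamma)}^2=u_t^2\,\mom(\rho_n)^2+\sigma_t^2d$ by~(i). Pointwise convergence and convergence of norms together imply convergence in $L^2(\gamma)$.
\end{proof}

\begin{remark}
For a regular target $\mu$, one may also define $\KM^\mu$ by sending $t\searrow0$ before $T\to\infty$. This gives the same map. Indeed, \eqref{theta} and Gr\"onwall's inequality make $\Phi^\mu_{t,T}$ an $e^{\Cmu}$-Lipschitz map for $t\le T$, and $\KM_t^\mu=\Phi^\mu_{t,T}\circ\KM_T^\mu$. Hence $\|\Phi^\mu_{t,T}(z)-\KM_t^\mu(z)\|\le e^{\Cmu}\,\|z-\KM_T^\mu(z)\|$, which tends to zero as $T\to\infty$, uniformly in $t\in(0,T]$.
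\end{remark}

\end{document}
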